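# Cost-Oblivious Capacity Rounding: n/4 Levels for One Arc, Order n² for Three

Claude

*Autonomous unpublished manuscript*

## Abstract

S. Fujishige's minimum-cost circulation algorithm works on a network with $n$ vertices, $m$ arcs and one-sided capacities. It rounds the capacities to integers of absolute value at most $(n-1)m$ and learns from the rounded problem that one capacity can be deleted. We ask how far this number of levels can be reduced when the rounding does not depend on the costs, and the costs are seen only through one optimal base of the rounded problem. For deterministic rounding the worst-case answer is $(1/4+o(1))n$. If $k$ capacities are to be deleted at once, for any fixed $k\ge3$, the answer is $\Theta(n^2)$. The lower bounds hold on networks with $O(n)$ arcs, even if the new capacities need not approximate the old ones. Randomized roundings whose nonzero capacities lie on a spanning tree still need $\Omega(n)$ levels to certify a deletion.

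## 1. Introduction

The strongly polynomial algorithms of É. Tardos [12] and S. Fujishige [4] repeatedly solve a coarse copy of the given problem and draw a permanent conclusion about one arc. Tardos rounds the costs. Fujishige rounds the capacities, using $(n-1)m$ levels on either side of zero, and then deletes the capacity of an arc with large slack. Neither his rounding nor his choice of the arc looks at the costs.

In this paper we determine how many levels such a step needs. Let $L(n,k)$ be the least number of levels with which one subproblem, chosen without reference to the costs, always identifies $k$ capacities that can be deleted. (The precise definition is in Section 2.) We shall prove

$$(1/4-o(1))\,n\le L(n,1)\le\lceil n/4\rceil \tag{1.1}$$

and, for an absolute constant $c>0$ and all large $n$,

$$c\,n^2\le L(n,k)\le (k-1)!\,(2n^2+1)\qquad(3\le k<n). \tag{1.2}$$

Thus Fujishige's number of levels can be divided by about $4m$, and by no more. On the other hand, quadratically many levels are needed to obtain three arcs from one subproblem, and they then suffice for any fixed number of arcs. We do not determine the order of $L(n,2)$.

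Linear thresholds for fixing an arc are known from the work of Goldberg and Tarjan [6], Ervolina and McCormick [2], and Orlin [11]. Related thresholds are used in the recent maximum flow framework of [1]. Our upper bound for one arc uses maximum mean cuts, as in [2]. The order $O(n)$ already follows by combining these cuts with Lemma 4 of [4], so our contribution to that bound is the constant.

The main results are the lower bounds. An example in which a proximity inequality is tight defeats one test applied to one rounding. Here a single network must defeat every rounding and every test. We know of no earlier bound of this kind.

## 2. Definitions and Preliminaries

Let $G=(V,A)$ be a connected digraph with $n$ vertices. For $x\colon A\to\mathbb R$, let $\partial x(v)$ be the outflow minus the inflow at $v$. We write $\delta^+S$ for the set of arcs leaving $S\subseteq V$, and $b(S)=\sum_{v\in S}b(v)$.

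As in [4], each arc has at most one finite capacity and the zero circulation is feasible. After contracting the arcs without capacities and reversing some others, we may write the constraints on a circulation $f$ as $f\ge-d$, where $d\ge0$. With $x=f+d$ and $b=\partial d$, the problem becomes

$$P(b,\gamma):\qquad\text{minimize }\ \gamma\cdot x\quad\text{subject to}\quad\partial x=b,\ \ x\ge0. \tag{2.1}$$

Its dual maximizes $b\cdot\pi$ subject to $\pi(u)-\pi(v)\le\gamma(u,v)$ for all $(u,v)\in A$.

A *base* is a spanning tree $T$. It is *feasible* for $b$ if the unique solution of $\partial x=b$ supported on $T$ is nonnegative. This depends only on the signs of the numbers $b(S)$. It is *dual feasible* for $\gamma$ if some dual feasible $\pi$ gives equality on $T$. It is *optimal* if it has both properties.

An *$L$-rounding* is any function $d'\colon A\to\{0,1,\dots,L\}$, and we put $b'=\partial d'$. No relation between $d'$ and $d$ is required. Solving the subproblem means obtaining some optimal base of $P(b',\gamma)$. Every base feasible for $b'$ is optimal for some $\gamma$.

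We say that $T$ *certifies* $R\subseteq A$ if, for every $\gamma$ for which $T$ is dual feasible, deleting the constraints $x(a)\ge0$ $(a\in R)$ leaves the optimal value of $P(b,\gamma)$ unchanged. These are exactly the deletions that are safe for a rule that knows $G,d,d'$ and $T$, however much it computes. Every member of a certified set is itself certified. Multiplying $b$ by a positive number does not affect certification.

For $1\le k<n$, define $L(n,k)$ as the least $L$ with the following property. For every connected $G$ on $n$ vertices and every $d\ge0$, there is an $L$-rounding such that each base feasible for $b'$ certifies a set of $k$ arcs.

A set $S\subseteq V$ is *$T$-closed* if no arc of $T$ leaves it. The next two lemmas relate certification to closed sets.

**Lemma 1:** Let $R\subseteq T$. If $b(S)\le0$ for every $T$-closed set $S$ entered by an arc of $R$, then $T$ certifies $R$. In particular, if $T$ is feasible for $b'$ with flow $x'$, then $T$ certifies

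$$\{a\in T\mid x'(a)\ge\tfrac12\|b-b'\|_1\}. \tag{2.2}$$

(Proof) After modifying $\gamma$ by a potential, we may assume that $\gamma\ge0$ and that $\gamma=0$ on $T$. Let $\pi$ be dual optimal for $b$. Up to a constant, $\pi$ is a positive combination of the indicator functions of its upper level sets, and these sets are $T$-closed.

Omit the level sets entered by an arc of $R$, and call the resulting potential $\tilde\pi$. Then $b\cdot\tilde\pi\ge b\cdot\pi$, and

$$\tilde\pi(u)-\tilde\pi(v)\le\max\{0,\pi(u)-\pi(v)\}\le\gamma(u,v).$$

So $\tilde\pi$ is dual optimal. It gives equality on $R$, so it remains dual feasible after the deletion. This proves the first assertion.

If $a$ enters a $T$-closed set $S$, then $b(S)\le b'(S)+\frac12\|b-b'\|_1\le-x'(a)+\frac12\|b-b'\|_1$. This proves the second. □

**Lemma 2:** Suppose that $\partial x=b$, $x(a)<0$, and $x\ge0$ on $A-\{a\}$. Then $T$ does not certify $a$ in either of the following cases:

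(i) $a\notin T$;

(ii) $a$ enters a $T$-closed set $S$, and $x$ vanishes on the other arcs entering $S$.

(Proof) Let $\gamma_0$ be the indicator function of $\{a\}$ in case (i), and of the arcs entering $S$ in case (ii). Obtain $\gamma$ by adding a small $\eta>0$ on $A-T$. Then $T$ is dual feasible, with $\pi=0$ in case (i) and $\pi=-1_S$ in case (ii). Since $\gamma\ge0$, the optimal value of $P(b,\gamma)$ is nonnegative. After the deletion $x$ is feasible, and its cost is $x(a)+O(\eta)<0$. □

For these costs all reduced costs outside $T$ are positive. Hence the subproblem has a unique optimal flow whenever $T$ is feasible for it.

## 3. Two Rounding Procedures

We first give a rounding that yields one arc. If $b=0$, we take $d'=0$, and Lemma 1 shows that every base certifies all its arcs. Otherwise put $L=\lceil n/4\rceil$ and proceed as follows.

**Procedure**

**Step 1:** Find $x\ge0$ with $\partial x=b$ and $\|x\|_\infty$ minimum. Scale $b$ and $x$ so that $\|x\|_\infty=L$.

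**Step 2:** Find an integral $d'$ with $\lfloor x\rfloor\le d'\le\lceil x\rceil$ and $\|b-\partial d'\|_1\le n/2$.

**Step 3:** Solve $P(b',\gamma)$, and delete the capacity of an arc with flow at least $L$.

**Theorem 1:** The procedure is valid. Hence $L(n,1)\le\lceil n/4\rceil$.

(Proof) The polytope

$$\{z\mid\lfloor x\rfloor\le z\le\lceil x\rceil,\ \ \lfloor b\rfloor\le\partial z\le\lceil b\rceil\}$$

is integral by total unimodularity. So $x$ is the expectation of a random integral point $d'$ of it; this is the usual randomized flow rounding (see [8]). If $b(v)$ has fractional part $t$, the expectation of $|b(v)-\partial d'(v)|$ is $2t(1-t)\le1/2$. Therefore Step 2 is possible.

By Gale's theorem [5], the system $\partial z=b$, $0\le z\le\mu$ is solvable if and only if $b(S)\le\mu|\delta^+S|$ for all $S$. The minimality in Step 1 thus gives a set $S$ with $b(S)=L|\delta^+S|>0$. The flow $x$ equals $L$ on the arcs leaving $S$ and $0$ on those entering it, and so does $d'$. Consequently $b'(S)=L|\delta^+S|$, and every feasible flow for $b'$ is at least $L\ge n/4$ on some arc. This arc is certified by (2.2). □

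For several arcs we use the following consequence of Lemma 4 of [4] and inequality (2.30) in its proof.

(P) Suppose that $d''=\lfloor d\rfloor$ differs from $d$ on at most $n-1$ arcs. Then each optimal flow of $P(\partial d'',\gamma)$ is within $n$, on every arc, of some optimal flow of $P(\partial d,\gamma)$.

We also use the classical determinant argument for replacing weights by small integers with the same sign pattern (see [10], and [3] for an algorithmic counterpart). We do not claim that the resulting rounding can be found efficiently.

**Theorem 2:** $L(n,k)\le(k-1)!\,(2n^2+1)$ for $1\le k<n$.

(Proof) Among the bases feasible for $b$, choose one whose $k$-th largest flow value $\mu$ is minimum. We may take its flow as $d$. Put $K=\{a\mid d(a)>\mu\}$, so that $|K|\le k-1$. We first find $d''$ such that every base feasible for $b''=\partial d''$ certifies $k$ arcs.

If $\mu=0$, scale so that every nonzero $|b(S)|$ is at least 1, and put $d''=d$. A base feasible for $b''=b$ certifies all its arcs by (2.2).

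If $\mu>0$, scale so that $\mu=2n$, and put $d''=\lfloor d\rfloor$. Let $T$ be feasible for $b''$, with flow $x''$. Take $\gamma$ to be zero on $T$, with positive rationally independent values elsewhere. No cycle has zero cost, so the optimal flow for $b$ is unique and belongs to a feasible base. It is therefore at least $2n$ on $k$ arcs. By (P), $x''\ge n$ on these arcs. Since $\frac12\|b-b''\|_1\le\|d-d''\|_1<n$, they form a certified set.

It remains to reduce the values on $K$. Replace them by variables $u\ge0$. For each $S$, require the resulting value of $b''(S)$ to be $\ge1$, $=0$ or $\le-1$, according to its present sign. This system is feasible. Its coefficients lie in $\{0,\pm1\}$, and its right-hand sides are integers of absolute value at most $2n^2+1$.

Let $u$ be a vertex of its solution set. By Cramer's rule there is a positive integer $t\le|K|!$ such that $tu$ is integral and at most $|K|!\,(2n^2+1)$. Put $d'=tu$ on $K$ and $d'=td''$ elsewhere. Then $b'$ and $b''$ have the same feasible bases. □

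For $k=1$ this proof gives a $2n$-rounding supported on a base, which is the form used in [4].

## 4. Networks That Resist Rounding

Let $1/\varepsilon\ge40$ be an integer, and put $q=512/\varepsilon^3$. The vertex set consists of two *sides* $V_1$ and $V_2$. Side $V_s$ contains $q$ *hubs* $h(s,1),\dots,h(s,q)$, and its other vertices are called *terminals*.

Each hub is joined to every other vertex of its side by two opposite arcs. For each $i$, the hubs $h(1,i)$ and $h(2,i)$ are also joined by two opposite arcs, which form *bridge $i$*. For fixed $\varepsilon$ there are $O(n)$ arcs. The graph remains strongly connected when any one arc is removed. In particular, every $b$ with $b(V)=0$ equals $\partial d$ for some $d\ge0$.

We use two supply vectors $b$. Both vanish on the hubs.

**Network I.** Put $L_0=\lfloor(1-20\varepsilon)n/4\rfloor$, $F=qL_0$, $r=\lfloor\sqrt n\rfloor$ and $N=n-2q-2r$. Side $V_1$ has $N$ terminals of supply $1/2$ and $r$ terminals of supply $(F-N/2)/r$. Side $V_2$ has $r$ terminals of supply $-F/r$.

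**Network II.** Put $\varepsilon=1/40$, $N=\lfloor(n-2q)/8\rfloor$, $\kappa=N/(500q)$ and $F=N\kappa$. Side $V_1$ has $N$ terminals of supply $1/2$, $2N$ of supply $\kappa-1/4$, and $N$ of supply $-\kappa$. Side $V_2$ has the negatives of these supplies. Any remaining vertices are terminals of supply zero.

**Theorem 3:** Fix $\varepsilon$, and let $n$ be sufficiently large. Every $L_0$-rounding of Network I has a feasible base that certifies no arc.

**Theorem 4:** Let $n$ be sufficiently large, and let $L\le N^2/(500q^2)$. Every $L$-rounding of Network II has a feasible base for which at most two arcs are certified.

Together with Theorems 1 and 2, these give (1.1) and (1.2). They are proved in the next section.

## 5. The Validity of the Lower Bounds

In both networks $b(V_1)=F=-b(V_2)$. The sum $M=\sum_{v\in V_s}|b(v)|$ is the same for the two sides. It equals $F$ in Network I and $3F$ in Network II. Put $\Delta=(4q+1)\|b\|_\infty$. Then $\Delta=O(\sqrt n)$ in Network I and $\Delta\le N/100$ in Network II. For large $n$, both networks satisfy

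$$N\le\varepsilon F,\qquad\Delta<\varepsilon^2M/32. \tag{5.1}$$

Fix a rounding as in either theorem. Only $q$ arcs cross between the sides in each direction, so

$$b'\text{ is integral},\qquad|b'(V_1)|\le F. \tag{5.2}$$

We use nothing else about the rounding.

The plan is to divide the vertices into groups, one for each of a chosen set of bridges. Each group will be balanced for $b'$, while the rounding errors give some groups a true surplus and others a true deficit. This produces the closed sets required by Lemma 2.

Let $P$ be a set of $p$ bridges, whose ends we call *active*. Let $U_s$ be the set of inactive vertices of $V_s$, and define

$$\beta(s,i)=b'(h(s,i)),\qquad B_s=\sum_{v\in U_s}|b'(v)|,\qquad D_s=\min_{\theta\in\mathbb R}\sum_{v\in U_s}|b(v)-\theta b'(v)|.$$

By linear programming duality, there is $y_s\in[-1,1]^V$, supported on $U_s$, such that

$$y_s\cdot b'=0,\qquad y_s\cdot b=D_s. \tag{5.3}$$

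We call $P$ *light* if $|\beta(s,i)|\le\varepsilon B_s/p$ for $s=1,2$ and all $i\in P$.

**Lemma 3:** If $P$ is light, then $D_1\ge(1/2-4\varepsilon)N$.

(Proof) We may assume $D_1\le N/2\le\varepsilon F/2$. Let $\theta$ attain the minimum. We have $|\theta|B_1\le M+D_1$, and $|b'(U_1)|\le F+\varepsilon B_1$ by (5.2). Hence

$$F-D_1\le|\theta|\,|b'(U_1)|\le|\theta|F+\varepsilon(M+D_1).$$

Since $M\le3F$, it follows that $|\theta|\ge1-4\varepsilon$. Each $\theta b'(v)$ is therefore either zero or at least $1-4\varepsilon$ in absolute value. So each of the $N$ terminals of supply $1/2$ contributes at least $1/2-4\varepsilon$ to $D_1$. □

A *sharing* assigns to each inactive vertex $v$ nonnegative numbers $\xi(v,i)$ $(i\in P)$ with sum 1. Its *loads* are

$$w(s,i)=\sum_{v\in U_s}\xi(v,i)b(v),\qquad w'(s,i)=\beta(s,i)+\sum_{v\in U_s}\xi(v,i)b'(v).$$

We also put $w(i)=w(1,i)+w(2,i)$.

**Lemma 4:** Let $P$ be partitioned into $P^+$ and $P^-$, each with at least two members. For a given sharing, put $Z=\sum_{i\in P^+}w(i)$, and suppose that

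$$w'(1,i)=-w'(2,i),\qquad Z-|w(i)|>\Delta\qquad(i\in P). \tag{5.4}$$

(i) If $w'$ vanishes outside two bridges, then some base feasible for $b'$ has at most two certified arcs.

(ii) If $Z-|w(s,i)|>\Delta$ for all $s$ and all $i\in P$, then some base feasible for $b'$ certifies no arc.

(Proof) The sharings with the given loads form a polytope. It is defined by nonnegativity, one equation for each inactive vertex, and $4p$ further equations. Passing to a vertex of this polytope, as in [9], we may assume that at most $4p$ vertices have more than one positive share.

Let $C$ consist of the two bridges in case (i), and let $C=P$ in case (ii). Let $E$ consist of the following arcs.

(a) For $v\in U_s$ and $\xi(v,i)>0$, the arc $(v,h(s,i))$ if $b'(v)\ge0$, and the opposite arc otherwise.

(b) For $i\in C$, the arc $(h(1,i),h(2,i))$ if $w'(1,i)\ge0$, and the opposite arc otherwise.

(c) All arcs $(h(s,i),h(s,j))$ with $s\in\{1,2\}$, $i\in P^-$ and $j\in P^+$.

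Give these arcs the flows $\xi(v,i)|b'(v)|$, $|w'(1,i)|$ and $0$, respectively. The resulting flow has boundary $b'$. Since $(V,E)$ is connected, $E$ contains a base $T$ feasible for $b'$.

No arc $a\notin T$ is certified. Indeed $G-a$ is strongly connected, so the flow required by Lemma 2(i) exists.

Call $S\subseteq V$ *good* if it is $T$-closed, $b(S)>0$, and each of $S$ and $V-S$ contains both ends of some bridge. In that case $S$ and $V-S$ induce strongly connected graphs. If $a$ enters $S$, put $x(a)=-b(S)$ and put $x=0$ on the other arcs of the cut. This extends to a solution of $\partial x=b$ that is nonnegative inside both parts. By Lemma 2(ii), no arc entering a good set is certified.

For a set $I$ of active hubs, let $S(I)$ consist of

- the hubs in $I$,
- the inactive $v$ with $b'(v)\ge0$ all of whose arcs (a) end in $I$, and
- the inactive $v$ with $b'(v)<0$ at least one of whose arcs (a) starts in $I$.

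No arc of type (a) leaves $S(I)$. This remains true if we remove one inactive vertex with $b'(v)\ge0$, or add one with $b'(v)<0$. For $S=S(I)$, and for each such modification of it, the bound on the number of divided vertices gives

$$b(S)\ge\sum_{h(s,i)\in I}w(s,i)-\Delta. \tag{5.5}$$

Let $J$ be the set of ends of the bridges in $P^+$. Consider $I=J$, together with the sets obtained from $J$ by adding both ends of one bridge of $P^-$ or by removing both ends of one bridge of $P^+$. No arc of type (b) or (c) leaves any of these sets. By (5.4) and (5.5), all the corresponding sets $S(I)$ and their modifications are good.

Every active hub $h$ belongs to one of these sets $I$ and lies outside another. An arc $(v,h)$ of type (a) enters $S(I)-\{v\}$ when $h\in I$. An arc $(h,v)$ of type (a) enters $S(I)\cup\{v\}$ when $h\notin I$. Every arc of type (c) enters $S(J)$. Thus only arcs of type (b) can be certified, which proves (i).

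In case (ii), let $(h,h')$ be an arc of type (b). Put $I=J-\{h\}$ if its bridge is in $P^+$, and $I=J\cup\{h'\}$ otherwise. Again no arc of type (b) or (c) leaves $I$. By the additional hypothesis and (5.5), $S(I)$ is good, and $(h,h')$ enters it. □

**Lemma 5:** Let $P$ be light, with $p$ even and $p\ge2/\varepsilon$. Suppose that for some $t\in\{1,2\}$,

$$(1-3\varepsilon)D_t/2>(F+4\varepsilon M)/p+\Delta. \tag{5.6}$$

Then some base feasible for $b'$ certifies no arc.

(Proof) Let $\bar\beta_s$ be the mean of $\beta(s,i)$ over $i\in P$. Begin with the sharing

$$\xi(v,i)=\frac1p+\frac{(\bar\beta_s-\beta(s,i))\operatorname{sgn}b'(v)}{B_s}\qquad(v\in U_s),$$

where the second term is zero if $B_s=0$. That term has absolute value at most $2\varepsilon/p$. The loads satisfy

$$w'(s,i)=\frac{b'(V_s)}p,\qquad|w(s,i)|\le\frac{F+2\varepsilon M}p,\qquad|w(i)|\le\frac{4\varepsilon M}p,\qquad\sum_{i\in P}w(i)=0.$$

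Let $P^+$ consist of the $p/2$ bridges with the largest $w(i)$, and let $P^-$ be the rest. Add $(1-2\varepsilon)y_t(v)/p$ to $\xi(v,i)$ for $i\in P^+$, and subtract the same amount for $i\in P^-$. The result is a sharing, and $w'$ is unchanged by (5.3).

Put $D=(1-2\varepsilon)D_t$. Now $Z\ge D/2$, and every $|w(i)|$ and $|w(s,i)|$ is at most $(F+4\varepsilon M+D)/p$. Since $D(1/2-1/p)\ge(1-3\varepsilon)D_t/2$, Lemma 4(ii) applies. □

We next dispose of the roundings that are far from proportional to $b$. Put $H_s=\sum_{i=1}^q|\beta(s,i)|$. On each side, at most $q/4$ hubs have $|\beta(s,i)|>4H_s/q$. Choose a set $P_0$ of $p_0=\varepsilon q/8=64/\varepsilon^2$ bridges that avoids these hubs.

Let $H'_s$ be the sum of $|b'|$ over the hubs of $V_s$ that are inactive for $P_0$. Then

$$H'_s\ge H_s/2,\qquad|\beta(s,i)|\le\varepsilon H'_s/p_0\qquad(i\in P_0). \tag{5.7}$$

In particular, $P_0$ is light. For $P_0$ the right-hand side of (5.6) is less than $\varepsilon^2M/16$, by (5.1). If some $D_s\ge\varepsilon^2M/2$, Lemma 5 gives the conclusion of either theorem. We may therefore assume that

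$$D_s<\varepsilon^2M/2\qquad(s=1,2)\quad\text{for }P=P_0. \tag{5.8}$$

**(Proof of Theorem 3)** Let $R_s$ be the sum of $|b'|$ over the terminals of $V_s$. We claim that $H_s\le\varepsilon^2R_s$. Otherwise, by (5.7), the sum defining $D_s$ for $P_0$ would be at least

$$\varepsilon^2|\theta|R_s/2+\max\{0,M-|\theta|R_s\}\ge\varepsilon^2M/2$$

for every $\theta$, contrary to (5.8).

Hence at most $\varepsilon q$ hubs of each side have $|\beta(s,i)|>\varepsilon R_s/q$. Avoiding them, we obtain a new light set $P$ with $p=(1-2\varepsilon)q$, which is even. Apply Lemma 3 to this set. For $t=1$, the left-hand side of (5.6) is at least

$$(1-3\varepsilon)(1-8\varepsilon)N/4\ge(1-11\varepsilon)n/4-O(\sqrt n).$$

The right-hand side is

$$\frac{1+4\varepsilon}{1-2\varepsilon}L_0+\Delta\le(1+7\varepsilon)L_0+\Delta\le(1-13\varepsilon)n/4+O(\sqrt n).$$

For large $n$, Lemma 5 applies. □

**(Proof of Theorem 4)** Take $P=P_0$, and number its bridges $1,\dots,p$. We shall send all flow between the sides through bridges 1 and 2.

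Let $B_s^+$ and $B_s^-$ be the sums of the positive and negative parts of $b'$ on $U_s$. The corresponding sums for $b$ are both at least $M/3$. For a minimizing $\theta$ we therefore have $|\theta|B_s^\pm\ge M/3-D_s$ and $|\theta|B_s\le M+D_s$. By (5.8), $B_s^\pm\ge B_s/4>0$.

For $v\in U_s$, put

$$\zeta_0(v)=\begin{cases}B_s/(8B_s^+)&\text{if }b'(v)\ge0,\\ B_s/(8B_s^-)&\text{if }b'(v)<0.\end{cases}$$

Let $\zeta=\zeta_0\pm y_1/16$. For either sign, $1/16\le\zeta\le9/16$, and $\sum_{v\in U_s}\zeta(v)b'(v)=0$ on each side. Put $X=\sum_{v\in U_1\cup U_2}\zeta(v)b(v)$. By (5.3) and Lemma 3, the sign can be chosen so that

$$|X|\ge D_1/16\ge N/40. \tag{5.9}$$

Define $\xi(v,i)=(1-\zeta(v))/2$ for $i\le2$, and $\xi(v,i)=\zeta(v)/(p-2)$ for $i\ge3$.

We correct for the supplies of the active hubs by means of the inactive hubs, whose true supplies are zero. Put $\beta^*(s,i)=\frac12\sum_{j\in P}\beta(s,j)$ for $i\le2$, and $\beta^*(s,i)=0$ for $i\ge3$. For every inactive hub $v\in V_s$, add

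$$(\beta^*(s,i)-\beta(s,i))\operatorname{sgn}b'(v)/H'_s$$

to $\xi(v,i)$. (If $H'_s=0$, no correction is needed.) The corrections sum to zero over $i$. By (5.7), their absolute values are at most $\varepsilon$ for $i\le2$ and at most $\varepsilon/p$ for $i\ge3$. So the shares remain nonnegative, and the loads are

$$\begin{aligned}w'(s,i)&=b'(V_s)/2,&w(i)&=-X/2&&(i\le2),\\ w'(s,i)&=0,&w(i)&=X/(p-2)&&(i\ge3).\end{aligned}$$

Partition $P$ according to the sign of $w(i)$. Then $Z=|X|$, and (5.9) gives

$$Z-|w(i)|\ge|X|/2\ge N/80>\Delta.$$

Lemma 4(i) completes the proof. □

## 6. Randomized Rounding

In Theorem 3 the unfavorable costs depend on the rounding, so one may hope to do better by rounding at random. For roundings supported on a base, this gains at most a constant factor.

Let $N=n/2$. Take all arcs $(u_i,v_j)$ with $1\le i,j\le N$, and put $b(u_i)=i$ and $b(v_j)=-j$.

**Theorem 5:** For each $0<\eta<1$ there is $c>0$ such that, for large $N$, a random cost vector $\gamma\in\{0,1\}^A$ exists with the following property. For every integral $d'\ge0$ with $\|d'\|_1\le cN^2$, with probability at least $1-\eta$ the problem $P(b',\gamma)$ has an optimal base that certifies no arc.

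By averaging, any distribution on such roundings admits an uninformative optimal base with probability at least $1-\eta$ for some fixed cost vector. An $L$-rounding supported on a base has $\|d'\|_1\le2NL$, so such roundings need $L=\Omega(n)$.

(Proof) Put $\rho=\eta/48$. Independently for each $i$, let $u_i$ pick $v_j$ $(j\ne i)$ with probability $\rho|i-j|^{-3/2}$, and pick nothing with the remaining probability. These probabilities have row and column sums less than $6\rho$. Keep the picks of sinks that were picked exactly once, and extend them to a perfect matching. Let $\gamma$ be 0 on this matching and 1 elsewhere.

Write $\alpha_i=b'(u_i)$ and $\beta_j=-b'(v_j)$. Call a pair $(i,j)$ with $i\ne j$ *inverted* if $(i-j)(\alpha_i-\beta_j)\le0$. Let $W$ be the sum of $|i-j|$ over the inverted matched pairs. We first show that the required base exists whenever $W>4N$.

Call a matched pair a *receiver* if $\alpha_i<\beta_j$, or if $\alpha_i=\beta_j$ and $i>j$. Call it a *sender* otherwise. Both kinds occur, because $\sum\alpha_i=\sum\beta_j$ and the matching is not the identity. Take the matching arcs, together with all arcs from sources of senders to sinks of receivers. They form a connected graph that carries a feasible flow for $b'$, so they contain a feasible base $T$. The potential equal to 1 on senders and 0 on receivers shows that $T$ is optimal.

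The union of the inverted matched pairs with $i>j$ is $T$-closed. So is the complement of the union of those with $i<j$. The $b$-values of these two sets sum to $W$, so one of them, say $S_0$, has $b(S_0)>2N$.

For any arc $a=(u,v)$, the set $S=(S_0-\{u\})\cup\{v\}$ is $T$-closed and has $b(S)>0$. Setting $x(a)=-b(S)$ leaves balanced transportation problems inside $S$ and inside $V-S$. Both are feasible, since the graph is complete bipartite. By Lemma 2(ii), $a$ is not certified.

It remains to estimate $W$. Choose an integer $t$ with $\rho\sqrt t>128/\eta$, and put $c=1/(64t^2)$. The $\alpha_i$ are nonnegative integers with sum at most $cN^2$. For large $N$ they therefore take at most $2\sqrt c\,N$ distinct values.

Divide each class of indices with equal $\alpha_i$ into blocks of size $2t$. This discards at most $4t\sqrt c\,N=N/2$ indices in all. Within each block, pair the $\ell$-th smallest index with the $(\ell+t)$-th smallest. We obtain at least $N/4$ disjoint pairs $i<i'$ with $\alpha_i=\alpha_{i'}$ and $i'-i\ge t$.

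For such a pair and any $j$ with $i<j<i'$, one of $(i,j)$ and $(i',j)$ is inverted. Hence

$$\sum_{(i,j)\text{ inverted}}|i-j|^{-1/2}\ge\frac N4\cdot\frac{\sqrt t}2.$$

Let $Y$ be the sum of $|i-j|$ over all inverted picks. Then $\mathbb EY\ge\rho N\sqrt t/8>16N/\eta$. Since $Y$ is a sum of independent terms in $[0,N]$, Chebyshev's inequality gives

$$\Pr[Y<\tfrac12\mathbb EY]\le4N/\mathbb EY<\eta/4.$$

The discarded picks contribute at most $6\rho\,\mathbb EY$ to $Y$ in expectation. By Markov's inequality, they contribute more than $\frac14\mathbb EY$ with probability at most $24\rho=\eta/2$. Thus $W\ge\frac14\mathbb EY>4N$ with probability at least $1-\eta$. □

## 7. Concluding Remarks

We have shown that one step of deterministic, cost-oblivious capacity rounding needs asymptotically $n/4$ levels, and that order $n^2$ is needed if the step is to yield three arcs. The proofs of Theorems 3 and 4 use only (5.2). They therefore remain valid, with $L$ halved, if $d'$ may take any integer values between $-L$ and $L$.

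These bounds concern the information supplied by one subproblem, and they are not lower bounds on running time. Some restriction on access to the costs is unavoidable, since a rule that could read them could solve the original problem by itself. The sparse networks of Section 4 also have a large constant degree, which we have not tried to reduce.

Two questions remain. For two arcs, our results give only

$$(1/4-o(1))n\le L(n,2)\le2n^2+1.$$

We also have no corresponding lower bound for rounding the costs of a circulation problem. There Tardos [12] uses $O(n\sqrt m)$ levels, the variant in Section 5 of [4] uses $O(n^2)$, and the fixing threshold of [6], [7] is linear in $n$. Our networks are not planar, so they do not settle that case by duality.

## References

[1] D. Dadush, J. B. Orlin, A. Sidford and L. A. Végh: From incremental transitive cover to strongly polynomial maximum flow. arXiv:2510.20368, 2025.

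[2] T. R. Ervolina and S. T. McCormick: Two strongly polynomial cut cancelling algorithms for minimum cost network flow. Discrete Applied Mathematics 46 (1993) 133–165.

[3] A. Frank and É. Tardos: An application of simultaneous Diophantine approximation in combinatorial optimization. Combinatorica 7 (1987) 49–65.

[4] S. Fujishige: An $O(m^3\log m)$ capacity-rounding algorithm for the minimum-cost circulation problem: a dual framework of the Tardos algorithm. No. 254 (85-3), Institute of Socio-Economic Planning, University of Tsukuba, 1985. Revised version in Mathematical Programming 35 (1986) 298–308. Our citations refer to the 1985 text.

[5] D. Gale: A theorem on flows in networks. Pacific Journal of Mathematics 7 (1957) 1073–1082.

[6] A. V. Goldberg and R. E. Tarjan: Finding minimum-cost circulations by canceling negative cycles. J. ACM 36 (1989) 873–886.

[7] A. V. Goldberg and R. E. Tarjan: Finding minimum-cost circulations by successive approximation. Mathematics of Operations Research 15 (1990) 430–466.

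[8] D. Kang and J. Payor: Flow rounding. arXiv:1507.08139, 2015.

[9] J. K. Lenstra, D. B. Shmoys and É. Tardos: Approximation algorithms for scheduling unrelated parallel machines. Mathematical Programming 46 (1990) 259–271.

[10] S. Muroga, I. Toda and S. Takasu: Theory of majority decision elements. Journal of the Franklin Institute 271 (1961) 376–418.

[11] J. B. Orlin: A faster strongly polynomial minimum cost flow algorithm. Operations Research 41 (1993) 338–350.

[12] É. Tardos: A strongly polynomial minimum cost circulation algorithm. Combinatorica 5 (1985) 247–255.
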